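# A (1,1)-Substitutable Context-Free Language That Has No NTS Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Eyraud (2007) conjectured that every substitutable context-free language has a non-terminally separated (NTS) grammar, and Yoshinaka (2008) extended the conjecture to all $(k,l)$-substitutable context-free languages. These learnable classes would then be represented by grammars whose constituents can be reduced in any order, without regard to context.

In this paper, we construct a $(1,1)$-substitutable context-free language that has no NTS grammar. This refutes Yoshinaka's conjecture for all $k,l\geq 1$. The language is pre-NTS, so it also separates NTS from pre-NTS languages and refutes the conjecture of Clark (2010) that NTS and congruential languages coincide.

**Keywords:** Substitutable languages, context-free grammar, NTS grammar, congruential languages

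## 1. Introduction

The substitutable context-free languages of Clark and Eyraud (2007) and the $(k,l)$-substitutable context-free languages of Yoshinaka (2008) are identifiable in the limit from positive data. Both classes are defined by a property of strings, which leaves open the choice of a class of grammars to represent them. Patey and Coste (2026) showed how much this choice matters. For the local-context substitutable languages of Coste et al. (2012), they found canonical grammars that are identifiable with polynomial time and data, with no thickness parameter. As they observe, however, those languages are regular. This raises the question of how rigid a representation one can expect when the $(k,l)$-contexts are kept and the languages are properly context-free.

The long-standing candidate is the class of NTS grammars (Boasson and Sénizergues, 1985). In such a grammar, a string derived from a non-terminal may be treated as a constituent wherever it occurs, so a parser never has to undo a reduction. NTS grammars generate all regular languages and have decidable equivalence (Sénizergues, 1985). They have also served as a target class for learning (Clark, 2006).

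Clark and Eyraud (2007) conjectured that substitutable context-free languages are NTS, and Yoshinaka (2008) conjectured the same for every $(k,l)$. More broadly, Clark (2010) conjectured equality throughout the chain

$$\text{NTS}\ \subseteq\ \text{pre-NTS}\ \subseteq\ \text{congruential}.$$

The middle class was studied by Autebert and Boasson (1992), and Kanazawa and Kappé (2018) list the strictness of both inclusions as open. Substitutable context-free languages are known to be congruential, even for a more general notion of substitutability (Kuriyama, 2026a). Canonical grammars are known under additional finiteness assumptions (Clark, 2013; Kuriyama, 2026b). These results do not decide whether NTS grammars suffice.

We show that they do not, as soon as there is one letter of context on each side. We give (i) a $(1,1)$-substitutable context-free language $L$, built from a self-similar family of strings, (ii) a proof that no NTS grammar generates $L$, and (iii) a pre-NTS grammar for $L$. The cases $k=0$ and $l=0$, including the original conjecture of Clark and Eyraud, are not settled here.

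The proof of (ii) uses the defining strength of NTS grammars against them. Once a constituent has been reduced, the positions inside it can no longer be boundaries of other constituents. We force the grammar to hide positions in this way, and we reuse the resulting strings in new contexts. Eventually none of the remaining positions can start a constituent that the grammar needs.

## 2. Definitions and notations

### Formal Languages

We write $\lambda$ for the empty string and $\overline{x}$ for the reversal of $x$. The distribution of $x\in\Sigma^*$ in $L$ is $D_L(x)=\{(u,v): uxv\in L\}$. Two strings are *congruent*, written $x\equiv y$, if their distributions are equal. They *share a context* if their distributions intersect.

### Substitutable Languages

**Definition 1 ($(k,l)$-substitutability)** *A language is $(k,l)$-substitutable if, for all $u\in\Sigma^k$, $v\in\Sigma^l$ and $x,y\in\Sigma^*$, the strings $uxv$ and $uyv$ are congruent whenever they share a context. It is substitutable if this holds for $k=l=0$.*

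Patey and Coste (2026) call this $(k,l)$-context substitutability. We allow $x$ and $y$ to be empty, which is the most demanding version of the definition. The property is preserved when $k$ or $l$ increases.

### Context-free grammars

A grammar $G=\langle\Sigma,V,P,I\rangle$ has a set $I\subseteq V$ of start symbols and may have arbitrary context-free rules. A non-terminal is *useful* if it occurs in a derivation of a string of $L(G)$. Let $\Leftrightarrow^*$ be the equivalence relation generated by $\Rightarrow$.

**Definition 2 (NTS, pre-NTS)** *$G$ is NTS if $X\Leftrightarrow^*\gamma$ implies $X\Rightarrow^*\gamma$ for all $X\in V$ and $\gamma\in(\Sigma\cup V)^*$. It is pre-NTS if this holds for all $\gamma\in\Sigma^*$. It is congruential if any two terminal strings derived from the same non-terminal are congruent in $L(G)$.*

A language is NTS, pre-NTS or congruential if it has such a grammar. We use only the following consequence of the NTS property:

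$$\text{if }\gamma\Rightarrow^* w\text{ and }w\in L(G),\text{ then }\gamma\text{ is derivable from a start symbol.}\tag{1}$$

## 3. A (1,1)-substitutable language

### 3.1. Tiles

Let $\Delta=\{J,e,f,m,o\}$. The letters other than $J$ are *separators*, and the letters $J,m,o$ are *inert*. Put $R_n=J^{2^n-1}$, so that $R_n=R_{n-1}JR_{n-1}$.

A *shape* is a tuple $\sigma=(\varepsilon;c_1,c_2,c_3,c_4)$ with $\varepsilon\in\{0,1\}$, $c_1,c_2\in\{e,f,m,o\}$ and $c_3,c_4\in\{m,o\}$. Given a shape, we set:

- $c_i=o$ for $i>4$;
- $\mu_1=\mu_2=m$ and $\mu_i=o$ for $i>2$;
- $\rho_0=2$ and $\rho_i=2^{2+\varepsilon}$ for $i>0$.

Let $d_\sigma$ be the largest $i$ with $(\mu_i,c_i)\neq(o,o)$.

**Definition 3** *$T_\sigma\subseteq\Delta^*\times\Delta^*$ is the relation computed by the transducer with initial state $0$ and the following transitions from each state $i\geq0$:*

- *a loop labelled $(J,\ J^{\rho_i})$;*
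- *a transition to $i+1$ labelled $(\mu_{i+1},\ J^{\rho_i-1}c_{i+1})$;*
- *if $i\geq d_\sigma$, a final transition labelled $(\lambda,\ R_{1+\varepsilon}\,o\cdots R_0\,o)$.*

All states $i\geq d_\sigma$ behave alike, so $T_\sigma$ is rational. We call the first component of a pair its *short side* and the second its *long side*. Short sides are inert, and long sides begin with $J$.

Consider two accepting paths that leave a state by different transitions. Their short labels have no common non-empty prefix. Their long labels reach a mismatch after a common prefix in $J^*$. In particular, either side of a pair determines its path.

For $n\geq5$, the relation $T_\sigma$ contains the pair

$$p_{\sigma,n}=R_{n-\varepsilon-1}\,\mu_1\,R_{n-\varepsilon-2}\,\mu_2\cdots R_0\,\mu_{n-\varepsilon},\qquad q_{\sigma,n}=R_{n-\varepsilon}\,c_1\,R_n\,c_2\,R_{n-1}\,c_3\cdots R_0\,c_{n+2}.$$

With this pair $(p,q)$ we associate the *left tile* $\overline q\,e\,p$ and the *right tile* $\overline p\,f\,q$. The pair and its tiles have *rank* $2n-\varepsilon$, and they are *basic* if $n=5$.

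Let $\Omega$ be the set of pairs of shapes in which at least one of the two shapes has some $c_i\neq o$.

**Lemma 4** *Every non-basic tile has the form $\overline{q_{\sigma,n}}\,J\,q_{\tau,n'}$, where $(\sigma,\tau)\in\Omega$ and both long sides have smaller rank than the tile.*

**Proof** Consider a right tile $\overline p f q$ of shape $(\varepsilon;c_1,c_2,c_3,c_4)$ and index $n\geq6$.

If $\varepsilon=0$, we split the first run of $q$ at its middle letter:
$$\overline p f q=\overline{q_{(0;f,m,m,o),\,n-1}}\ J\ q_{(1;c_1,c_2,c_3,c_4),\,n}.$$

If $\varepsilon=1$, we split the second run:
$$\overline p f q=\overline{q_{(0;c_1,f,m,m),\,n-1}}\ J\ q_{(0;c_2,c_3,c_4,o),\,n-1}.$$

For left tiles, use $e$ in place of the displayed $f$ and reverse both identities. ■

### 3.2. The core language

For each $\omega=(\sigma,\tau)\in\Omega$, we introduce two letters $s_\omega,t_\omega$, called *heads*, and a non-terminal $A_\omega$. We omit the subscript when it is clear.

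**Definition 5** *$K_0$ is the set of strings over $\Delta$ and the heads that are derivable from $J$ by the rules*

$$J\to A_\omega\,J\,h\,t_\omega\,\overline g\,f\quad\big((g,h)\in T_\tau\big),\qquad A_\omega\to e\,p\,s_\omega\,\overline q\quad\big((p,q)\in T_\sigma\big).$$

Any occurrence of $J$ may be rewritten or kept as a terminal. The right-hand sides form context-free sets, so $K_0$ is context-free.

In a derivation tree, we merge the two rules into one *node*
$$J\to e\,p\,s\,\overline q\ J\ h\,t\,\overline g\,f.$$
Its first and last letters are its *ends*, and the displayed $J$ on the right is its *centre*. We call $(p,q)$ the pair of $s$ and $(g,h)$ the pair of $t$.

The construction is symmetric under reversal, provided we also exchange $e$ with $f$, $s$ with $t$, and the two components of $\omega$.

**Lemma 6** *Let $x$ occur in two strings of $K_0$, each with a derivation. Suppose that, in the first derivation, $x$ contains a head and an end of the same node. Then these two letters have the same roles in the second derivation, and the head has the same pair. In particular, a node contained in $x$ is a node of both derivations.*

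**Proof** We use induction on the distance between the two letters. By symmetry, assume that the end is $e$. Nodes lying between the two letters are common to both derivations by induction, so we may replace them by leaves $J$. The segment then reads $eps$ or $eps\overline qJht$.

In the second derivation, read the siblings preceding $s$ from right to left. A sibling that is a node ends with $f$, and short sides contain neither $e$ nor $f$. These siblings are therefore exactly the letters of $ep$, which determines the pair of $s$.

The first head inside any node is an $s$, so no node starts between $s$ and $t$. Hence $t$ is the second head of the same node, and its long side is $h$. ■

To compare derivations, we use types in the manner of pregroup grammars (Lambek, 1999). Each symbol $c\in\Delta\cup\{A_\omega:\omega\in\Omega\}$ gives three *atoms*: the positive atom $c$, the $\ell$-atom $c^\ell$ and the $r$-atom $c^r$. For strings, we set $(xy)^r=y^rx^r$ and $(xy)^\ell=y^\ell x^\ell$. A *contraction* deletes a factor $c^\ell c$ or $cc^r$.

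The symbol $c$ has type $c$. A head has one type for each of its possible pairs:
$$s:\ (ep)^r\,A\,\overline q^{\,\ell},\qquad\qquad t:\ (AJh)^r\,J\,(\overline gf)^\ell.$$
A *typing* of a string is a concatenation of types of its letters.

A derivation gives a typing that contracts to $J$. Each $\ell$-atom or $r$-atom is *linked* to the positive atom of the corresponding child, and links do not cross. The converse is a standard property of first-order types (see Buszkowski, 2001), which we prove for completeness.

**Lemma 7** *A string with a typing that contracts to $J$ is derivable from $J$.*

**Proof** We allow the symbols $A_\omega$ in the string and use induction on the number of heads. With no head, the string is $J$.

Otherwise, link the atoms that are contracted together. Take the first head $z$ whose $\ell$-atoms are linked to non-head letters immediately following it. The last head has this property, so $z$ exists. If a link from an $r$-atom of $z$ reached or passed the previous head, that head would have the same property, since links do not cross.

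Thus the $r$-atoms of $z$ are linked to non-head letters immediately preceding it. The string therefore contains a right-hand side, which we replace by its left-hand side. ■

Two atoms in the typing of a derivation are *neighbours* if all atoms between them are linked among themselves.

**Lemma 8** *Let $\xi,\xi'$ be neighbours, in this order.*

*(a) If $\xi$ is an inert $r$-atom or $\xi'$ is an inert $\ell$-atom, then they are consecutive atoms of one type.*

*(b) If they are $c$ and $c^\ell$, or $c$ and $c^r$, in either order, then they are linked to each other.*

*(c) If $\xi$ is an $\ell$-atom and $\xi'$ is positive and inert, then they are linked to each other.*

**Proof** An $r$-atom followed in its type by another $r$-atom has no other right neighbour, since the latter is linked leftwards. The remaining $r$-atoms are $A^r$ and the atom $e^r$ of an end.

The atom $A^r$ is followed by $J$. It has a further right neighbour only if this $J$ is linked to some $J^r$, and that neighbour is then an $r$-atom. The atom $e^r$ of an end is followed by $A$, which is linked to $A^r$. Its further right neighbours are those of $A^r$. Thus the neighbours consisting of an $r$-atom and then a positive atom are

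$$e^rA,\qquad e^rJ,\qquad A^rJ,\tag{2}$$

and in each case both atoms come from the heads of one node.

Likewise, an $\ell$-atom preceded in its type by an $\ell$-atom or by $A$ has no other left neighbour. The remaining $\ell$-atom is the $f^\ell$ of an end. It is preceded by $J$, and any further left neighbour is a left neighbour of some $J^\ell$. Thus the neighbours consisting of a positive atom and then an $\ell$-atom are

$$AJ^\ell,\qquad Jf^\ell,\qquad Af^\ell,\tag{3}$$

and in $Jf^\ell$ both atoms come from one head. This analysis also proves (a).

If neighbours $c^\ell,c'$ are not linked to each other, both are linked rightwards. Their partners $c'^r,c$ are then neighbours, so $c'\in\{e,A\}$ and $c\neq c'$ by (2). In the same way, unlinked neighbours $c,c^r$ would give neighbours $c,c^\ell$, contrary to (3). Together with (2) and (3), this proves (b) and (c). ■

The *value* of a factor of a derivation's typing is the string of its atoms that are not linked within the factor. By Lemma 8(b), every contraction removes a link, and values are reduced words of the free group in which $c^\ell=c^r=c^{-1}$.

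We need one further observation. Let $w$ be inert, let $w^r$ be an initial part of the type of a head, and let $U$ be the value of a factor just before that head. Write $w=w_0w_1$, where $w_1$ is the part cancelled by $U$. We call $w_0$ the *remainder* of $w$. By Lemma 8(a), $w_0^r$ is the longest suffix of the value of $Uw^r$ made of inert $r$-atoms. Hence this value determines the remainder. The same holds for $\overline w^{\,\ell}W$ when $\overline w^{\,\ell}$ is a final part of a type.

**Proposition 9** *$K_0$ is substitutable. Two strings without heads that share a context in $K_0$ are equal.*

**Proof** Fix derivations of $uxv$, $uyv$ and $u'xv'$, called the first, second and third derivations. To prove $u'yv'\in K_0$, it suffices by Lemmas 7 and 8(b) to contract some typing of $y$ and the third typing of $x$ to the same string.

Every head in $u$ has its end $e$ in $u$, and every head in $v$ has its end $f$ in $v$. By Lemma 6, the strings $u$ and $v$ have the same typings in the first two derivations. The values of $x$ and $y$ are therefore the same reduced word of the free group. Their atoms linked into $u$ are those that cancel against the value of $u$, so the superscripts $\ell,r$ also agree. Thus $x$ and $y$ have the same value, which proves the second assertion.

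Call a node of the first derivation *open* if it has a head in $x$ but no end in $x$. There is at most one open node, since a child containing all of $x$ leaves no room in $x$ for a head of its ancestors. All other heads of $x$ keep their types in the third derivation, by Lemma 6. If no node is open, we are done. Otherwise, by symmetry, there are two cases.

**Case 1: only the head $s_\omega$ of the open node lies in $x$.** The common value contains the corresponding factor $e^rA_\omega$. By (2), this factor also comes from a head $s_\omega$ in $y$, whose end $e$ is in $u$ and whose companion $t_\omega$ is in $v$. Let $U,W$ be the values of the parts of $x$ before and after its head. Define $\hat U,\hat W$ likewise for $y$.

If the two heads have the same pair, then $U=\hat U$ and $W=\hat W$. We then give the head in $y$ the type that the head in $x$ has in the third derivation.

Otherwise, write their pairs as $(p_0p_1,q_0q_1)$ and $(p_0\hat p_1,q_0\hat q_1)$, where the two transducer paths separate after $(p_0,q_0)$, at a state $i$. Splitting the common value at $e^rA$ and cancelling in the free group gives equalities of values

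$$Up_1^r=\hat U\hat p_1^r,\qquad \overline{q_1}^{\,\ell}W=\overline{\hat q_1}^{\,\ell}\hat W.\tag{4}$$

The superscripts agree here, as they do for $U,W$ above. Indeed, the first values lie under the link of $e$ and so contain no $\ell$-atom. The second lie under the link of $A$ and so contain no $r$-atom.

By (4), $p_1$ and $\hat p_1$ have the same remainder. It is a common prefix, hence empty, so $U$ ends with $p_1$. In the third derivation, these atoms are again linked to the first $r$-atoms of $s$. Otherwise, we would have unlinked neighbours $c,c'^r$ with $c$ inert and $c'\in\Delta$, and their partners would contradict (3).

The third pair of $s$ can therefore be written $(p_0'p_1,\,q_0'q_1')$, where its path reaches a state $i'$ after $(p_0',q_0')$. We claim that $i=i'$ or $i,i'\geq d_\sigma$.

If $p_1$ contains $m$, the number of occurrences is both $2-i$ and $2-i'$, and the claim follows. Otherwise $i,i'\geq2$. Then $q_1$ and $q_1'$ can differ only in the names of their separators.

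In this situation $q_1$ and $\hat q_1$ are inert. By (4), they have the same remainder, which lies in $J^*$. All separators of $q_1$ are thus cancelled by initial atoms of $W$. By Lemma 8(c), these atoms are linked to $s$ in the third derivation too, so $q_1'=q_1$. If one of $i,i'$ is less than $d_\sigma$, the last $m$ in $q_1$ is the separator $c_{d_\sigma}$ on both paths. Its position gives $i=i'$, proving the claim.

It follows that $q_1'=q_1$ in all cases, and that $(p_0'\hat p_1,\,q_0'\hat q_1)\in T_\sigma$. Give this pair to the head in $y$. By (4), the two typings contract to the same string.

**Case 2: both heads of the open node lie in $x$.** The common value contains $e^rJf^\ell$. By (2) and (3), $y$ also contains both heads of a node whose ends lie outside $y$. This node may have a different subscript. The typings of $x$ and $y$ contract to

$$U(ep)^rJ(\overline gf)^\ell W\qquad\text{and}\qquad \hat U(e\hat p)^rJ(\overline{\hat g}f)^\ell\hat W.$$

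Splitting their common value at $e^rJf^\ell$ shows that $g$ and $\hat g$ have the same remainder $g_0$.

The nodes between the two heads in $x$ persist in the third derivation. As in Lemma 6, the two heads again belong to one node, with the same string $\overline qJh$ of children between them. Since $\omega\in\Omega$, this string has a separator other than $o$. The shapes prescribe the places of all such separators, so they determine which run of $J$'s contains the centre.

The centre can therefore move only within that run, and only the numbers of loops at state $0$ can change. By symmetry, we may assume that the third short sides are $J^np$ and $g'$, where $g=J^ng'$ and $n\geq0$.

By Lemma 8(c), the atoms of $W$ that cancelled part of $g$ now cancel part of $g'$. Hence $n\leq|g_0|$, and $\hat g$ also begins with $J^n$. In $y$, add $n$ initial loops to the pair of $s$ and remove $n$ initial loops from the pair of $t$. The string between the heads is unchanged, because $\rho_0=2$ for every shape. Both typings now contract to the old value with $n$ atoms $J^r$ inserted before $e^r$ and $n$ atoms $J^\ell$ deleted after $f^\ell$. ■

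### 3.3. Brackets

Let $\mathcal A_\omega$ be the set of terminal strings derived from $A_\omega$. Let $\mathcal B_\omega$ be the set derived from the strings $ht_\omega\overline gf$ with $(g,h)\in T_\tau$. Fix $a_\omega\in\mathcal A_\omega$ and $b_\omega\in\mathcal B_\omega$ in which no $J$ has been rewritten.

The difference between the numbers of $s_\omega$'s and $t_\omega$'s is $0$ on $K_0$, $1$ on $\mathcal A_\omega$ and $-1$ on $\mathcal B_\omega$. We call this difference the *balance*.

**Lemma 10** *In a derivation of a string of $K_0$, an occurrence of $a^nJ$ consists of the parts preceding the centres of $n$ nested nodes, followed by their innermost centre. The symmetric statement holds for $Jb^n$. Moreover, $aJb\equiv J$, and the congruence classes of $a^n$ and $b^n$ are $\mathcal A^n$ and $\mathcal B^n$.*

**Proof** By Lemma 6, each occurrence of $a$ is the part of a node preceding its centre. That centre is a leaf if it begins with $J$, and is the next node if it begins with another $a$. This proves the first assertion.

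The strings $aJb$ and $J$ share the empty context. The strings of $\mathcal A^n$ share the context $(\lambda,Jb^n)$. Conversely, if $zJb^n\in K_0$, the outermost of the $n$ nodes given by $Jb^n$ is the root, so $z\in\mathcal A^n$. For $n=0$, use the fact that $J$ is the only string of $K_0$ ending with $J$. The argument for $\mathcal B^n$ is symmetric. ■

We add three *special* letters $[_\omega$, $\diamond_\omega$ and $]_\omega$ for each $\omega$. Put $C_n=Jb^n$ and $C_{-n}=a^nJ$ for $n\geq0$.

**Definition 11** *A block is a string $[\,z\diamond z'\,]$ with $z\in\mathcal A^i$ and $z'\in\mathcal B^j$, all subscripts being equal. Its reduct is $C_{i-j}$. The language $K$ consists of the strings that become strings of $K_0$ when blocks are repeatedly replaced by their reducts.*

Blocks cannot overlap, so the order of replacement is immaterial. By Lemma 10, strings congruent in $K_0$ remain congruent in $K$. We also have $aC_{n+1}\equiv C_n$ and $C_nb\equiv C_{n+1}$ for all $n\in\mathbb Z$. Reducing the enclosing block and using substitutability of $K_0$ gives the following congruences in $K$:

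$$a\,[\,a\equiv[\ ,\qquad a\diamond b\equiv\diamond\ ,\qquad b\,]\,b\equiv\ ].\tag{5}$$

By considering the balance, we also obtain

$$a^n[\,a^i\diamond b^j\,]\,b^{n'}\in K\iff n+j=i+n'.\tag{6}$$

When this condition holds, the string is congruent to $J$.

**Proposition 12** *$K$ is context-free and substitutable.*

**Proof** Add to Definition 5 the rules $B_\omega\to ht_\omega\overline gf$ for $(g,h)\in T_\tau$, and
$$J\to A^n[\,A^i\diamond B^j\,]\,B^{n'}\qquad(n+j=i+n').$$
The right-hand sides still form context-free sets, and every terminal string generated lies in $K$.

Conversely, take a string of $K$ and replace its outermost bracketed parts by their eventual reducts. By Lemma 10, each reduct $C_n$ consists of a leaf $J$ and one side of the $|n|$ nodes nested around it. Different reducts use different nodes. Replace each such chain by one new rule, and treat the contents of the brackets in the same way. This gives a derivation, so $K$ is context-free.

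Now let $uxv,uyv\in K$. We may assume that none of $u,v,x,y$ contains a block, and hence that none contains a matched pair of brackets. We use induction on the number of special letters in $xy$.

**1) Neither string has a special letter.** We show that $x$ and $y$ share a context in $K_0$, by induction on the number of enclosing bracket pairs. If there is such a pair, the innermost one is a block in both strings. Its two reducts share a context with fewer enclosing pairs, so by induction they have equal balance. The half of the block containing $x$ and the half containing $y$ thus lie in the same $\mathcal A^i$ or the same $\mathcal B^j$. This gives a shared context in $K_0$.

**2) The first special letter of each string is $\diamond$ or $]$.** It is the same letter $c$ in both, since it is determined by $u$. Write $x=x_0cx_1$ and $y=y_0cy_1$. Let $z=a$ if $c$ is $\diamond$, and $z=b$ otherwise.

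If $u_0$ is the part of $u$ after its last special letter, then $u_0x_0$ and $u_0y_0$ are congruent to powers of $z$. Exchanging $x$ and $y$ if necessary, Proposition 9 gives $x_0z^n\equiv y_0$ for some $n\geq0$. By (5), $x\equiv y_0cb^nx_1$. The strings $b^nx_1$ and $y_1$ share a context, and induction applies.

**3) The last special letter of each string is $[$ or $\diamond$.** This is symmetric to case 2.

**4) None of these cases applies.** List the half-blocks still open after $u$, from the outside in. Make the corresponding list just before $v$. Both lists are the same for $x$ and for $y$.

Since case 2 fails, one string never leaves the half-block in which it starts, or starts outside all brackets. The first list is therefore a prefix of the second. Since case 3 fails, the second is a prefix of the first. So the lists are equal and one string, say $y$, has no special letter. The string $x$ closes some positive number of bracket pairs and opens as many.

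Reduce up to the outermost of these pairs. We obtain strings $C_n$ and $C_{n'}zC_{n''}$, with the same subscript $\omega$, that share a context. By case 1, they are congruent in $K_0$. Hence $K_0$ contains a string $a^iJz'Jb^j$. By Lemma 10, each of the two displayed $J$'s is the leaf reached from the root by following centres, a contradiction. ■

### 3.4. Markers

Identify the set of heads with a finite cyclic group $Z$. For $i,j\in Z$, introduce *markers* $\rangle_i$ and $\langle_j$. An *encoding* of a string replaces each head $c$ by any two-letter string $\rangle_i\langle_j$ with $i+j=c$.

A *marked tile* is a string $\langle_j\,w\,\rangle_i$, where $w$ is a tile and $i,j$ are arbitrary.

**Definition 13** *The alphabet $\Sigma$ consists of $\Delta$, the special letters, the markers, and one new letter for each basic marked tile. The morphism $\varphi$ expands each new letter to its marked tile and fixes the others. We set*
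$$L=\{w\in\Sigma^*:\varphi(w)\text{ is an encoding of a string of }K\}.$$

**Proposition 14** *$L$ is context-free and $(1,1)$-substitutable.*

**Proof** Context-free languages are closed under finite substitutions and inverse morphisms.

Let $x,y$ have length at least two, have the same first letter and the same last letter, and share a context. Remove the common first letter of $\varphi(x)$ and $\varphi(y)$ if it is some $\langle_j$. Remove their common last letter if it is some $\rangle_i$. What remains encodes two strings $x',y'$.

Apply $\varphi$ to a context and attach the removed markers to it. The context accepts $x$ exactly when the result encodes a context of $x'$ in $K$, and likewise for $y$. Thus $x'$ and $y'$ share a context. By Proposition 12 they are congruent, and so are $x$ and $y$. ■

## 4. Non-existence of an NTS grammar

From now on, $\equiv$ denotes congruence in $L$, and $a_\omega,b_\omega$ stand for encodings of these strings. Suppose that $G$ is an NTS grammar for $L$.

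### 4.1. Forced constituents

A *constituent* is a non-empty terminal string derived from a useful non-terminal. A *parsing* of a string is a factorization into letters and constituents. Its *cuts* are the positions between consecutive factors.

**Lemma 15** *Let $\alpha,\beta$ be non-empty strings with given parsings. Suppose that $u\alpha^iz\beta^jv\in L$ if and only if $i=j$. Then there is a constituent $xzy$ such that:*

- *$x$ is a non-empty suffix of a power of $\alpha$, beginning at a cut or at the start of a copy;*
- *$y$ is a non-empty prefix of a power of $\beta$, ending at a cut or at the end of a copy.*

**Proof** Replace each constituent in the two parsings by a non-terminal deriving it, and keep the names $\alpha,\beta$. By (1), $u\alpha^nz\beta^nv$ has a derivation tree for every $n$.

The factors of $u\alpha^nz$ that are derivable from a single non-terminal have length bounded independently of $n$. Otherwise, by the pigeonhole principle, one non-terminal would derive two such factors $\gamma\alpha^i\gamma'$ and $\gamma\alpha^{i'}\gamma'$ with $i\neq i'$. Here $\gamma$ is a suffix of $u$ or $\alpha$, and $\gamma'$ is a prefix of $\alpha$ or $z$. Complete the first factor to some $u\alpha^jz\beta^jv$. By (1), we may replace it by the second, which produces unequal exponents. The same bound holds for factors of $z\beta^nv$.

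Take the lowest node of the tree that covers both the last symbol of $\alpha^n$ and the first symbol of $\beta^n$. Each of its children covers a factor of $u\alpha^nz$ or of $z\beta^nv$. Its number of children is bounded, so it covers a factor of bounded length. For large $n$, this factor lies within $\alpha^nz\beta^n$. ■

For $\omega=(\sigma,\tau)$, a *left track* is a marked left tile of shape $\sigma$ whose marker indices add up to $s_\omega$. A *right track* is a marked right tile of shape $\tau$ whose marker indices add up to $t_\omega$. We split them as

$$\alpha=\underbrace{\langle_j\,\overline q}_{\alpha^-}\ \underbrace{e\,p\,\rangle_i}_{\alpha^+},\qquad\qquad \beta=\underbrace{\langle_{j'}\,\overline g\,f}_{\beta^-}\ \underbrace{h\,\rangle_{i'}}_{\beta^+}.$$

Then $\alpha^+\alpha^-\equiv a_\omega$ and $\beta^+\beta^-\equiv b_\omega$. Each $\omega$ has left and right tracks of arbitrarily large rank.

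Choose $N$ so that every useful non-terminal occurs in some sentential form with a terminal context whose left part has length at most $N$. Call a string *remote* if it has no context $(u,v)$ in $L$ with $|u|\leq N$. Remoteness is preserved by congruence, and no constituent has a remote prefix.

**Lemma 16** *For tracks $\alpha,\beta$ of sufficiently large rank, the strings $\alpha^n\alpha^-\diamond$ and $\beta^n\beta^-\,]$ are remote for all $n\geq0$.*

**Proof** The first string is congruent to $\langle_j\,\overline q\,a^n\diamond$. Fix $\omega$, $j$ and a string $u$ of length at most $N$. We show that at most one $w\in\Delta^*$ makes $u\langle_j\,w\,a^n\diamond$ a prefix of a string of $L$ for some $n$.

Decode $u\langle_j$, reduce its blocks, and let $u_0$ be the part after the last special letter. The half-block ending at $\diamond$ shows that $u_0wa^n$ is congruent in $K_0$ to a power of $a$. Suppose the same holds for $u_0w'a^{n'}$. Then $u_0wa^{n+n'}$ and $u_0w'a^{n+n'}$ are congruent to powers of $a$, with equal exponents because their balances agree. Thus $w,w'$ share a context, and $w=w'$ by Proposition 9.

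There are finitely many choices of $\omega,j,u$, so only finitely many left tracks are exceptions. The argument for right tracks is the same, with $b$ and $]$ in place of $a$ and $\diamond$. ■

### 4.2. Hiding the cuts

A cut is *$d$-deep* if the string following it has a remote prefix, or if it lies inside at least $d$ matched bracket pairs of the parsed string. A parsing is $d$-deep if all its cuts are.

**Lemma 17** *For every $d\geq0$, every marked tile is congruent to a well-bracketed string with a $d$-deep parsing.*

**Proof** For $d=0$, parse the tile into letters. Assume the statement for $d$ and all marked tiles. We prove it for $d+1$ by induction on the rank.

A basic marked tile is congruent to a single letter, which has no cuts.

For any other marked tile, apply Lemma 4 to obtain $\omega\in\Omega$ and two long sides of smaller rank. The tile can then be written $\alpha^-J\beta^+$, where $\alpha$ and $\beta$ are left and right tracks for $\omega$ of smaller rank. Indeed, only the left marker of $\alpha$ and the right marker of $\beta$ are prescribed, and we choose the other two to obtain the required sums. By the inner induction, $\alpha$ and $\beta$ have congruent strings with $(d+1)$-deep parsings.

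Choose also a left track $\hat\alpha$ and a right track $\hat\beta$ for $\omega$, of ranks large enough for Lemma 16. By the outer induction, they have congruent strings with $d$-deep parsings. In the powers below, each track stands for its parsed string.

Put
$$z_1=\alpha^-[\,\hat\alpha^+,\qquad z_2=\hat\alpha^-\diamond\hat\beta^+,\qquad z_3=\hat\beta^-\,]\,\beta^+.$$
By (6), each of the following strings belongs to $L$ exactly when $i=j$:

$$\alpha^+\alpha^i\,z_1\,\hat\alpha^j\hat\alpha^-\diamond\,],\qquad [\,\hat\alpha^+\hat\alpha^i\,z_2\,\hat\beta^j\hat\beta^-\,],\qquad [\,\diamond\,\hat\beta^+\hat\beta^i\,z_3\,\beta^j\beta^-.\tag{7}$$

Lemma 15 gives three constituents $x_1z_1y_1$, $x_2z_2y_2$ and $x_3z_3y_3$.

Let $n$ be least such that $x_1$ is a suffix of $\alpha^n$. Let $n'$ be least such that $y_3$ is a prefix of $\beta^{n'}$. Choose $i,j$ with $n+j=i+n'$, large enough that the three constituents do not overlap in
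$$w=\alpha^n\,z_1\,\hat\alpha^i\,z_2\,\hat\beta^j\,z_3\,\beta^{n'}.$$
This string is well-bracketed, and
$$w\equiv\alpha^-\,a^n\,[\,a^{i+1}\diamond b^{j+1}\,]\,b^{n'}\beta^+\equiv\alpha^-J\beta^+.$$

Parse $w$ with the three constituents as factors, and use the given parsings elsewhere. There are three kinds of cuts.

1. A cut outside the new bracket pair lies strictly inside the first copy of $\alpha$ or the last copy of $\beta$, by the choice of $n$ and $n'$. It was already $(d+1)$-deep.
2. A cut strictly inside a copy of $\hat\alpha$ or $\hat\beta$ was $d$-deep. It now lies inside one more bracket pair, so it is $(d+1)$-deep.
3. A cut at a boundary of a copy of $\hat\alpha$ or $\hat\beta$ is followed by a remote string, by Lemma 16.

Hence the parsing is $(d+1)$-deep. ■

### 4.3. Separation result

**Theorem 18** *The language $L$ is context-free and $(k,l)$-substitutable for all $k,l\geq1$, and no NTS grammar generates it.*

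**Proof** The first assertions follow from Proposition 14. Suppose that $G$ is an NTS grammar for $L$.

Fix $\omega$, and take tracks $\hat\alpha,\hat\beta$ for $\omega$ of ranks large enough for Lemma 16. By Lemma 17, represent them by strings with $(N+1)$-deep parsings. Lemma 15, applied to the second string of (7), gives a constituent $x\,\hat\alpha^-\diamond\hat\beta^+y$. We show that it has a remote prefix, which is impossible.

If $x$ begins at the start of a copy of $\hat\alpha$, this follows from Lemma 16. Otherwise, $x$ begins at an $(N+1)$-deep cut. The rest of that copy then has a remote prefix, or contains at least $N+1$ unmatched closing brackets. In the latter case it is itself remote, because each letter of a left context supplies at most one opening bracket. ■

It remains to place $L$ in the next class of the chain. The argument is in the spirit of the triangulations of Muller and Schupp (1983).

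**Lemma 19** *$L$ is pre-NTS.*

**Proof** Fix a trim grammar for $L$ in Chomsky normal form. Choose $n$ so that every non-terminal has a yield of length at most $n$ and a context of total length at most $n$. Let $F$ be the set of non-empty strings having a context of total length at most $3n$. Each context accepts only finitely many congruence classes, by $(1,1)$-substitutability. So $F$ is a finite union of classes, and it contains $L$.

We claim that each $x\in F$ with $|x|\geq2$ is a product of two strings of $F$. Take a shortest context $(u,v)$ of $x$ and a derivation tree of $uxv$. The children of the lowest node covering $x$ yield $u'x_1$ and $x_2v'$, where $x=x_1x_2$ and both parts are non-empty. If $|u'|,|v'|<n$, then $x_1,x_2\in F$.

Otherwise, assume by symmetry that $|u'|\geq n$, and descend from the left child towards the first letter of $x$. A subtree lying within $u$ has yield of length at most $n$, by minimality of the context. The part of the current yield lying in $u$ therefore shrinks by at most $n$ at each step.

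Some node on this path thus yields $u''x'$, with $n\leq|u''|<2n$ and $x'$ a non-empty proper prefix of $x$. Then $x'\in F$. Replacing this yield by one of length at most $n$ gives the rest of $x$ a context no longer than $(u,v)$. This proves the claim.

Take the classes in $F$ as non-terminals, and those in $L$ as start symbols. Include $X\to c$ for each letter $c\in X$, and $X\to YY'$ whenever $YY'\subseteq X$. By the claim, each non-terminal generates exactly its class. The rules preserve classes in both directions, so the grammar is pre-NTS. ■

**Corollary 20** *The NTS languages form a proper subclass of the pre-NTS languages, and hence of the congruential languages.*

## 5. Conclusion and perspectives

For $k,l\geq1$, the $(k,l)$-substitutable context-free languages cannot all be represented by NTS grammars. No learner restricted to NTS hypotheses can therefore identify these classes, whatever data or queries it receives. Congruent terminal strings can always be exchanged safely in $L$, but no grammar for $L$ allows a parser to commit to every constituent it recognizes.

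The main question left open is the case $k=0$ or $l=0$. The language $K$ is substitutable, and contexts are needed only when each head is split into two markers. This splitting is essential to our argument, because it lets a marked tile inherit its two ends from different tracks and then serve in a new one. It also remains open whether every congruential language is pre-NTS.
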